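# Sharp Basis and Data Requirements for Sum-of-Squares Synthesis of Invariant Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many basis functions and how much data are needed to synthesize positive invariant sets from a quadratic form in a pre-selected basis, as proposed by Kashani and Danielson for command governors. We fix the state dimension $n\ge2$, a ball constraint, and a sufficiently large Lipschitz bound. One basis, containing the constraint function, must serve every plant that has a Lipschitz Lyapunov function with decay rate $h$. As $h\to0$, the smallest basis that certifies the margin $h/2$ has $\Theta(h^{-\max\{n/2,\,n-2\}})$ elements. For $n\ge3$, the tightened data-driven semi-definite program needs $\Theta(h^{-3n/2})$ samples with the best basis. We also find the order of its smallest basis at every sample spacing from $h^2$ to a constant multiple of $h^{3/2}$. Its linear programming relaxation, with a fixed dictionary and the original normalization, needs $\Omega(h^{-n(n+2)/2})$ samples. Finally, a different tightening attains the optimal basis size with only $O(h^{-n})$ samples. The optimal bases come from a probabilistic construction.

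## 1 Introduction

A command governor keeps a stabilized plant within its constraints by editing the reference sent to it [2]. Its guarantee rests on a positive invariant (PI) set for each constant command. When the plant has no model, these sets must be computed from data.

Kashani and Danielson [1] do this with a quadratic form $V=\phi^\top P\phi$ in a pre-selected basis $\phi$, an architecture related to [3]. They find $P\succeq0$ by a semi-definite program (SDP) whose constraints are tightened to cover the gaps between samples. They also reduce the SDP to a linear program (LP) over a dictionary of matrices. Their feasibility theorem assumes that the basis is rich enough and the data are dense enough. It leaves open how much a better basis could reduce either requirement.

Existing complexity results do not settle this question. Degree bounds for polynomial Lyapunov functions are known from above [4] and below [5], and complexity lower bounds are known for switched systems [6]. These concern particular function families. A linear space needs dimension of order $\varepsilon^{-n}$ to approximate all Lipschitz functions within $\varepsilon$ [7], but a quadratic form in $N$ functions has about $N^2/2$ parameters. For such forms [8], the closest result we know is that of Rudi and Ciliberto [9]. With one derivative, it gives $L^2$ error $\varepsilon$ using $O(\varepsilon^{-n}\log^{n/2}(1/\varepsilon))$ Gaussian features. For data, covering arguments give sufficient sample counts [10, 11], and hidden Lipschitz bumps give necessary ones in related problems [12]. These counts do not account for the cost of fixing a basis in advance.

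This paper optimizes over pre-selected Lipschitz bases that contain the constraint function. For a ball constraint, a sufficiently large fixed Lipschitz bound, and plants with small decay rate $h$, we prove the following.

- The least basis size for the margin $h/2$ has order $h^{-\max\{n/2,n-2\}}$ (Theorem 1). Compared with the linear rate $h^{-n}$, sums of squares halve the exponent up to $n=4$. Beyond that, they save exactly two dimensions.
- For $n\ge3$, the SDP of [1] needs sample spacing $O(h^{3/2})$, however large the basis. We find the trade-off between basis size and spacing, up to constants, down to spacing $h^2$ (Theorem 2).
- The LP, as normalized in [1], needs spacing $O(h^{1+n/2})$ for every fixed dictionary (Theorem 3). Its sample exponent is therefore at least quadratic in $n$.
- With a different tightening, spacing of order $h$ suffices for a basis of optimal size (Theorem 4).

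Several tools are borrowed. Opposite transitions are used to force orderings of a Lyapunov function in [5]. Random projection is combined with Warren's theorem [13] in [14], and Gaussian rank reduction is standard for SDPs [15]. Our random subspaces follow the style of Kashin [16] and are a metric analogue of subspace designs [17]. Distributing a budget over dyadic scales is classical in the theory of widths [7].

### Notations and definitions

The Euclidean and operator norms are $\|\cdot\|$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. The coordinate vectors are $e_i$, and $\mathbb B(x,r)$ is a closed ball. We write $[t]=\min\{1,\max\{0,t\}\}$. A set $\mathcal O$ is PI for $x^+=f(x)$ if $f(\mathcal O)\subseteq\mathcal O$.

Positive constants $c,C$ may change between occurrences and depend only on $n$ and the Lipschitz bound $L$. Throughout, $0<h\le h_0(n,L)$ is sufficiently small.

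## 2 Basis selection problem

Fix $n\ge2$ and $L\ge1000$; we have not optimized this threshold. The constraint set is $\mathcal X=\{x:g(x)\le1\}$ with $g(x)=\|x\|$. The method of [1] treats each constant command separately. We therefore consider one command, whose equilibrium is known to be the origin.

**Assumption 1.** The dynamics $f:\mathbb R^n\to\mathbb R^n$ are $L$-Lipschitz, and some unknown $L$-Lipschitz function $U$ satisfies
$$U(0)=0,\qquad U(x)\ge\|x\|,\qquad U(f(x))\le(1-h)U(x)\quad\forall x. \tag{1}$$

We denote this class of plants by $\mathcal S_h$. Each $f\in\mathcal S_h$ is the zero-command dynamics of $x^+=f(x-re_1)+re_1$. This system converges to $re_1$ under a constant command $r$. It is input-to-state stable, since $U(x^+)\le(1-h)U(x)+L(L+1)|r|$. Thus it meets the system assumptions of [1].

### 2.1 Synthesis programs

A *basis* is a Lipschitz map $\phi:\mathbb R^n\to\mathbb R^{N_\phi}$ with $\phi_1=g$ and $\phi(0)=0$. Including $g$ is the choice suggested in [1] to represent $\mathcal X$ exactly. The second condition reflects the subtraction of the equilibrium value there. A basis is *pre-selected* if it depends on neither $f$ nor the samples. It may depend on $n,L,h$ and the intended sample spacing.

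Let $V=\phi^\top P\phi$ and $0\le\beta\le\gamma\le1$. The model-based program of [1] has the constraints
$$P\succeq e_1e_1^\top,\qquad V(f(x))\le(1-\gamma)V(x)+\gamma-\beta\quad\forall x\in\mathcal X. \tag{2}$$
We call $\beta$ the *margin*. Any solution has $V\ge g^2$ and makes $\mathcal O=\{V\le1\}\subseteq\mathcal X$ a PI set.

A data set consists of noise-free pairs $(x_k,x_k^+)$ with $x_k^+=f(x_k)$. Its *spacing* $\delta$, called density in [1], is the Hausdorff distance between $\{x_k\}$ and $\mathcal X$. By a volume comparison, spacing $\delta$ requires at least $\delta^{-n}$ samples. A grid attains spacing at most $\delta\le1$ with $C\delta^{-n}$ samples. The data-driven SDP has the constraints
$$e_1e_1^\top\preceq P\preceq\lambda I,\qquad V(x_k^+)\le(1-\gamma)V(x_k)+\gamma-\beta-\lambda\Delta_k\quad\forall k, \tag{3}$$
where $L_\phi$ is a Lipschitz constant of $\phi$ and
$$\Delta_k=2L_\phi\delta\big(L\|\phi(x_k^+)\|+\|\phi(x_k)\|\big)+(L_\phi L\delta)^2.$$

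The LP fixes $\lambda$ and a dictionary $W_1,\dots,W_{N_W}$, and restricts (3) to
$$P=e_1e_1^\top+\sum_j\alpha_jW_j,\qquad 0\le\alpha_j\le1,\qquad 0\preceq W_j\preceq\frac{\lambda I-e_1e_1^\top}{N_W}. \tag{4}$$
The divisor is printed as $M$ in [1]. We read it as $N_W$, the smallest value for which the triangle inequality in [1, Proposition 3] applies.

Our results concern feasibility, so they hold for any cost function.

## 3 Limits of pre-selected bases

In this section, we first construct hard plants and determine the approximation power of sums of squares. We then treat the three programs in turn.

### 3.1 Plants that prescribe orderings

A solution of (2) must decrease along any trajectory that is bound to leave $\mathcal X$. The following lemma provides about $h^{-n}$ pairs of nearby states that such trajectories can visit in independently chosen orders. For a point $z$ and a sign $\sigma_z$, write
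$$z_\pm=z\pm4he_2,\qquad z^\uparrow=z+4h\sigma_ze_2,\qquad z^\downarrow=z-4h\sigma_ze_2.$$

**Lemma 1.** *There is a set $Z\subset\mathcal X$ of $K$ points, $ch^{-n}\le K\le Ch^{-n}$, and for each $\sigma\in\{\pm1\}^Z$ an $(L-1)$-Lipschitz plant $f_\sigma\in\mathcal S_h$, with the following property. For each $z\in Z$, the trajectory from $\xi_0=z^\uparrow$ has $\xi_1=z^\downarrow$ and first leaves $\mathcal X$ at a finite time $T\ge1+c/h$.*

*Proof.* Let $a=160h$ and $Z=a\mathbb Z^n\cap\mathbb B(e_1/4+e_2/2,1/16)$. Let $\pi:\mathbb R\to\mathbb R$ be the continuous function that equals $ja$ on $|t-ja|\le a/4$, $j\in\mathbb Z$, and has slope 2 elsewhere. Thus $|\pi(t)-t|\le40h$. Applying $\pi$ coordinatewise, define
$$F(x)=\pi(x)+5ae_1+\sum_{z\in Z}\big[2-\|x-z^\uparrow\|/h\big]\,(z^\downarrow-z-5ae_1).$$
The summands have disjoint supports, so $F$ is 806-Lipschitz and $\|F(x)-x\|\le Ch$.

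Let $\Sigma$ be the segment from $e_2/2$ to $e_2/2+e_1$, and let $\Omega$ be its closed $1/4$-neighborhood. Let $\ell(x)=(12e_2-e_1)^\top x$ and $d(x)=\min_z\|x-z^\uparrow\|$. Set
$$f_\sigma(x)=[2-8\operatorname{dist}(x,\Sigma)]\,F(x),\qquad U(x)=\max\{\|x\|,\ell(x)\}+140h\,[3-d(x)/h].$$
On $\Omega$ we have $\|x\|<1.4$ and $1.9<\ell(x)<9.1$. For small $h$ and $x\in\Omega$, the maximum is therefore attained by $\ell$ at both $x$ and $F(x)$. Also, $\|F(x)\|\le1.5$ and $U(x)\le10$. Hence $f_\sigma$ is 818-Lipschitz. The function $U$ is 153-Lipschitz, vanishes at zero, and dominates $\|x\|$.

Outside $\Omega$ we have $f_\sigma=0$. To prove (1), it suffices to show that $U$ drops by at least $10h$ from each $x\in\Omega$.

If $d(x)\ge2h$, then $\ell(F(x))\le\ell(x)+13\cdot40h-800h$. The first term of $U$ is positively homogeneous, so
$$U(f_\sigma(x))\le\ell(F(x))+140h\le U(x)-140h.$$

If $\|x-z^\uparrow\|<2h$, then $U(x)\ge\ell(z)-78h+140h$. The successor lies on the segment from $z^\downarrow$ to $z+5ae_1$. It thus has the form $y=z+\mu e_1-\mu'\sigma_ze_2$ with $\mu\ge0$ and $0\le\mu'\le4h$. In particular, $\ell(y)\le\ell(z)+48h-\mu$ and $\|y-z^\uparrow\|\ge4h$. If $d(y)<3h$, then $y$ is within $7h$ of another lattice point, which forces $\mu\ge149h$. Whether or not this occurs,
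$$U(y)\le\ell(z)+48h\le U(x)-14h.$$

Finally, lattice points have $d\ge4h$. Until it leaves $\mathcal X$, the trajectory from $z^\uparrow$ is therefore
$$z^\uparrow,\quad z^\downarrow,\quad z+5ae_1,\quad z+10ae_1,\quad\dots$$
Since $\|z\|<0.63$, its exit time has the stated lower bound. ∎

### 3.2 Approximation by sums of squares

Two effects limit the orderings that a basis can realize. One is the number of parameters. The other is positivity, which leaves only about $N/\beta^2$ useful parameters when the orderings must hold with relative margin $\beta$.

**Lemma 2.** *Fix a map $\phi$ into $\mathbb R^N$ and $K$ pairs of points. Suppose that, for each of the $2^K$ ways to label the pairs $(z^\uparrow,z^\downarrow)$, some $V=\phi^\top P\phi$ with $P\succeq0$ satisfies $V(z^\downarrow)<V(z^\uparrow)$ on all pairs.*

*(a) These functions $V$ span a space of dimension at least $K$. In particular, $N^2\ge K$.*

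*(b) If moreover $V(z^\downarrow)\le(1-\beta)V(z^\uparrow)$ throughout, with $0<\beta\le1$, then $N\ge\beta^2K/1300$.*

*Proof.* The vectors of pair differences meet every open orthant of $\mathbb R^K$. They therefore lie in no hyperplane through zero, which proves (a).

For (b), let $m=\lceil64/\beta^2\rceil$ and fix a labeling with its matrix $P$. Set $Y=P^{1/2}\Gamma/\sqrt m$, where $\Gamma\in\mathbb R^{N\times m}$ has independent standard Gaussian entries. Then $\|Y^\top\phi(x)\|^2$ has mean $V(x)$ and variance $2V(x)^2/m$. The difference
$$\|Y^\top\phi(z^\uparrow)\|^2-\|Y^\top\phi(z^\downarrow)\|^2$$
has mean at least $\beta V(z^\uparrow)$ and variance at most $8V(z^\uparrow)^2/m$. By Chebyshev's inequality, it is positive with probability at least $7/8$. Hence some $Y$ orders at least $7K/8$ pairs correctly.

Up to sign, these differences are $K$ fixed nonzero quadratic polynomials in the $p=Nm$ entries of $Y$. After a small perturbation of $Y$, none vanishes. Warren's theorem [13] states that $K\ge p$ quadratic polynomials in $p$ variables have at most $(8eK/p)^p$ strict sign vectors. Hamming balls of radius $K/8$ around these vectors cover $\{\pm1\}^K$, and each ball has at most $2^{0.55K}$ elements. Thus either $K<p$ or $2^{0.45K}\le(8eK/p)^p$. In both cases $K\le20p\le1300N/\beta^2$. ∎

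To match these bounds, we must prescribe many values using a matrix of small order and small norm. The next lemma prescribes $pm$ numbers with a matrix of order $O(p+m)$.

**Lemma 3.** *Let $p,m\ge1$ and $d=1000(p+m)$. There are matrices $G_1,\dots,G_p\in\mathbb R^{d\times m}$ with orthonormal columns such that, for all $a_1,\dots,a_p\in\mathbb R^m$, some $Q\in\mathbb R^{d\times p}$ satisfies*
$$G_i^\top Qe_i=a_i\quad\forall i,\qquad\|Q\|\le32\max_i\|a_i\|.$$

*Proof.* Choose the $G_i$ independently and uniformly. We first show that, with positive probability, every $S\in\mathbb R^{d\times j}$ with orthonormal columns and $1\le j\le p$ satisfies
$$\#\{i:\|S^\top G_i\|>1/2\}\le768j. \tag{5}$$

A fixed coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $1/8$ with probability at most $e^{-d/128}$ [18, Lemma 2.2]. An operator norm is at most twice the maximum of its bilinear form over $1/4$-nets of the two unit spheres. For fixed $S$, this gives
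$$\Pr(\|S^\top G_i\|>1/4)\le9^{p+m}e^{-d/128}\le p^{-1}e^{-d/256}.$$
The matrices $S$ have a $1/4$-net in operator norm of size at most $9^{dj}$. A union bound over this net and over sets of $768j$ indices shows that (5) fails with probability at most $\sum_{j\ge1}9^{dj}e^{-3dj}<1$. Fix matrices satisfying (5).

Next, consider $Y=(G_1b_1,\dots,G_pb_p)$ with $b_i\in\mathbb R^m$. Write its nonzero columns as $w_iv_i$, where $w_i=\|b_i\|$. Let $\mu_1\ge\mu_2\ge\cdots$ be its positive singular values, with left singular vectors $y_j$. Let $j(i)$ be the first index for which $\sum_{j\le j(i)}(y_j^\top v_i)^2>1/4$. Then
$$\|Y\|_*=\sum_{i,j}\frac{w_i^2(y_j^\top v_i)^2}{\mu_j}\ge\frac34\sum_i\frac{w_i^2}{\mu_{j(i)}}.$$
By (5), at most $768j$ indices satisfy $j(i)\le j$. Summation by parts yields $\sum_i\mu_{j(i)}\le768\|Y\|_*$. The Cauchy–Schwarz inequality now gives $\sum_i\|b_i\|\le32\|Y\|_*$.

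On the space of these matrices, the functional $Y\mapsto\sum_ia_i^\top b_i$ thus has norm at most $32\max_i\|a_i\|$ with respect to $\|\cdot\|_*$. By the Hahn–Banach theorem, it extends to $\langle Q,\cdot\rangle$ with the same bound on $\|Q\|$. Comparing the coefficients of $b_i$ completes the proof. ∎

We now apply Lemma 3 at every dyadic scale. A parameter $s$ controls the Lipschitz constant of the resulting map, which matters in (3). For $n\ge3$, define
$$\nu(\varepsilon,s)=\max\Big\{\varepsilon^{-n/2},\ s^2\varepsilon^{-n},\ (s^4\varepsilon^{-n})^{n/(n-2)}\Big\}, \tag{6}$$
and call $(\varepsilon,s)$ *admissible* if $0<\varepsilon\le s\le\sqrt\varepsilon\le1$. For $n=2$, only $0<s=\varepsilon\le1$ is admissible, and $\nu=1/\varepsilon$. In all cases $\nu(\varepsilon,\varepsilon)=\varepsilon^{-\max\{n/2,n-2\}}$.

**Lemma 4.** *For admissible $(\varepsilon,s)$, there is a $(C/s)$-Lipschitz map $\psi:[0,1]^n\to\mathbb R^N$ with $\|\psi\|\equiv1$ and $N\le C\nu(\varepsilon,s)$ that has the following property. For every 1-Lipschitz $u$ with $u(0)=0$, there is a symmetric $Q$ with $\|Q\|\le C_0$ such that $\psi^\top Q\psi$ is the multilinear interpolant of $u$ on the dyadic grid with mesh in $[\varepsilon,2\varepsilon)$. In particular, $|\psi^\top Q\psi-u|\le C\varepsilon$. The constants depend only on $n$.*

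*Proof.* For dyadic $t\in[\varepsilon,1]$, let $u_t$ be the interpolant with mesh $t$, and set $u_2=0$. Then $u_t-u_{2t}$ is a combination of the multilinear hat functions of mesh $t$, with coefficients bounded by $Ct$. These differences sum to the required interpolant.

*One scale.* Choose $\tau_t\in[t,\sqrt t]$. For $i\in\mathbb Z^n$, let
$$\theta_i(x)=\prod_{k=1}^n\cos\Big(\frac\pi2\,e_k^\top(x/\tau_t-i)\Big)\quad\text{if }\|x/\tau_t-i\|_\infty\le1,$$
and let $\theta_i=0$ elsewhere. Then $\sum_i\theta_i^2=1$. Distinct indices in the same class modulo 2 satisfy $\theta_i\theta_{i'}=0$.

Only $p\le C\tau_t^{-n}$ of these functions are relevant on the cube. The support of each meets the supports of at most $m\le C(\tau_t/t)^n\le C\tau_t^{-n}$ hats. Let $b^i(x)\in\mathbb R^m$ list those hats, padded with zeros. With $G_i$ from Lemma 3, define for each class $J$ modulo 2
$$E^J=\sum_{i\in J}\theta_ie_i\in\mathbb R^p,\qquad F^J=\sum_{i\in J}\theta_iG_ib^i\in\mathbb R^d.$$
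Stack these over the $2^n$ classes to obtain $E_t$ and $F_t$. Both maps have norm at most one and dimension at most $C\tau_t^{-n}$. Their Lipschitz constants are at most $C/\tau_t$ and $C/t$, respectively.

Apply Lemma 3 with $a_i$ listing the coefficients of the hats in $b^i$, and let $Q_t$ repeat the resulting matrix in $2^n$ diagonal blocks. This gives
$$F_t^\top Q_tE_t=\sum_i\theta_i^2a_i^\top b^i=u_t-u_{2t},\qquad\|Q_t\|\le Ct(\tau_t/t)^{n/2}. \tag{7}$$

*Choice of scales and weights.* We claim that $\tau_t$ and positive weights $A_t,B_t$ can be chosen so that
$$
\begin{gathered}
A_tB_t\ge t(\tau_t/t)^{n/2},\qquad \sum_t(A_t+B_t)\le C,\\
\sum_t\Big(\frac{A_t}{\tau_t}+\frac{B_t}t\Big)\le\frac Cs,\qquad \sum_t\tau_t^{-n}\le C\nu.
\end{gathered} \tag{8}
$$
For $n=2$, take $\tau_t=\sqrt t$ and $A_t=B_t=t^{1/4}$.

For $n\ge3$, put $\tau=\nu^{-1/n}$. Admissibility and (6) give $\varepsilon\le\tau\le\sqrt\varepsilon$ and
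$$(\tau/\varepsilon)^{n/2}\le s^{-1}\min\{1,\tau/s\}.$$
Let $\kappa=(t/\varepsilon)^{1/7}\ge1$. If $t\le\kappa\tau$, take
$$\tau_t=\kappa\tau,\qquad A_t=\kappa^{-1}\min\{1,\tau/s\},\qquad B_t=\frac{\varepsilon}{\kappa s}.$$
Then $\tau_t\le\sqrt t$ and $t(\tau_t/t)^{n/2}=\varepsilon(\tau/\varepsilon)^{n/2}\kappa^{7-3n}\le A_tB_t$. The terms of the three sums in (8) are at most $2/\kappa$, $2/(s\kappa)$ and $\nu/\kappa$, which decay geometrically.

At the remaining scales, take $\tau_t=t$ and $A_t=B_t=\sqrt t$. Here $t>\tau\ge s^2$, so their contributions also satisfy (8).

*Assembly.* Let $\Psi=c\,(A_tE_t,B_tF_t)_t$, with $c$ chosen so that $\|\Psi\|\le1/2$. Set $\psi=(\sqrt{1-\|\Psi\|^2},\Psi)$. By (8), this map has the stated dimension and Lipschitz constant. By (7), the interpolant is a quadratic form in $\Psi$ with one diagonal block per scale. Each block has norm at most $\|Q_t\|/(c^2A_tB_t)\le C_0$. ∎

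These lemmas already determine the approximation rate of sums of squares.

**Corollary 1.** *For $n\ge2$, let $N$ be the least number of fixed functions whose positive semi-definite quadratic forms approximate every 1-Lipschitz $u:[0,1]^n\to[1,2]$ uniformly within $\varepsilon$. Then $N=\Theta(\varepsilon^{-\max\{n/2,n-2\}})$ as $\varepsilon\to0$.*

*Proof.* Extend $u$ to $\mathbb R^n$ with the same bounds. Take a partition $\sum_i\theta_i^2=1$ supported on cubes of a fixed side $r\le\min\{1,1/C_0\}$. On a cube with corner $p_i$, Lemma 4 approximates $u$ using the matrix $u(p_i)I+rQ_i\succeq0$. Multiplying the local maps by $\theta_i$ and stacking them gives the upper bound.

For the lower bound, form $c\varepsilon^{-n}$ pairs from a $3\varepsilon$-separated set. Given a labeling, approximate $u(x)=1+\max\{0,3\varepsilon-\min_z\|x-z^\uparrow\|\}$. Then $V(z^\uparrow)\ge1+2\varepsilon$ and $V(z^\downarrow)\le1+\varepsilon$, so Lemma 2 applies with $\beta=\varepsilon/2$. ∎

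### 3.3 Model-based synthesis of PI sets

A solution of (2) must vanish at the equilibrium and dominate $g^2$. The following proposition adapts Lemma 4 to these requirements. Let $\mathcal B=\mathbb B(0,2L)$.

**Proposition 1.** *For admissible $(\varepsilon,s)$, there are a basis $\phi$ and a polyhedron $\mathcal P$ of symmetric matrices such that:*

*(a) $N_\phi\le C\nu(\varepsilon,s)$, $L_\phi\le C/s$, and $\|\phi\|\le C$ on $\mathcal B$.*

*(b) For every $P\in\mathcal P$, the function $V$ is $C_1$-Lipschitz on $\mathcal B$, where $C_1=C_1(n,L)$.*

*(c) For every $U$ in Assumption 1, some $P\in\mathcal P$ satisfies $e_1e_1^\top\preceq P\preceq CI$ and $|V-2U^2|\le C\varepsilon$ on $\mathcal B$.*

*Proof.* Fix $\eta=\min\{n^{-1/2},(4L)^{-1},(72C_0L^2)^{-1}\}$. Cover the shell $1\le\|x\|\le2$ by finitely many open cubes of side $\eta$ centered in it, and take all their dilates by powers of two. Write the closure of cube $i$ as $p_i+r_i[0,1]^n$. On this cube,
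$$r_i/(2\eta)\le\|x\|\le3r_i/\eta.$$
The cubes have bounded overlap, and at most $C$ share a side length. Dilating and normalizing fixed bump functions gives $(C/r_i)$-Lipschitz functions $\omega_i$, supported on the cubes, with $\sum_i\omega_i^2=1$ away from zero.

Keep the cubes that meet $\mathcal B$ and have $r_i\ge\sqrt\varepsilon$. They satisfy $r_i\le1$. Let $\psi_i$ come from Lemma 4 for the admissible pair $\varepsilon_i=\varepsilon/r_i^2$, $s_i=\max\{s,\varepsilon_i\}$. Define
$$\phi(x)=\Big(\|x\|,\ \big(r_i\,\omega_i(x)\,\psi_i((x-p_i)/r_i)\big)_i\Big),$$
with each block zero outside its cube. Both choices of $s_i$ give $\nu(\varepsilon_i,s_i)\le r_i^n\nu(\varepsilon,s)$, and $\sum_ir_i^n\le C$. Each block is $(C/s)$-Lipschitz, and $\|\phi(x)\|^2\le\|x\|^2+1$. This proves (a).

For (c), put $w=2U^2-g^2$. Then $g^2\le w\le2L^2g^2$, and $\|\nabla w\|\le6L^2g$ almost everywhere. The function $w_i(y)=r_i^{-2}w(p_i+r_iy)$ has Lipschitz constant at most $\Lambda=18L^2/\eta$. Moreover,
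$$C_0\Lambda\le(4\eta^2)^{-1}\le w_i(0)\le C.$$
Apply Lemma 4 to $(w_i-w_i(0))/\Lambda$ to obtain $Q_i$. The matrix $P_i=w_i(0)I+\Lambda Q_i$ satisfies $0\preceq P_i\preceq CI$, and $\psi_i^\top P_i\psi_i$ is the interpolant of $w_i$.

Take $P=\operatorname{diag}(1,(P_i)_i)$. Each retained cube contributes an error of at most $C\omega_i^2r_i^2\varepsilon_i=C\omega_i^2\varepsilon$. On a discarded cube that meets $\mathcal B$, we have $w\le C\varepsilon$. Hence $|V-2U^2|\le C\varepsilon$ on $\mathcal B$.

Finally, let $\mathcal P$ consist of the matrices $\operatorname{diag}(1,(P_i)_i)$ for which each $\psi_i^\top P_i\psi_i$ is a multilinear spline on its grid, with nodal values and difference quotients bounded in magnitude by a constant $C$. These are finitely many linear inequalities on an affine subspace. For sufficiently large $C$, the matrices constructed above satisfy them. The product rule and bounded overlap give (b). ∎

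The following theorem gives the optimal basis size for the model-based program.

**Theorem 1.** *Let $n\ge2$.*

*(a) Suppose a pre-selected basis makes (2) feasible with margin $\beta>0$ for every $f\in\mathcal S_h$, where $\gamma$ may depend on $f$. Then*
$$N_\phi\ge c\max\{h^{-n/2},\ \beta^2h^{-n}\}.$$

*(b) Some pre-selected basis with $N_\phi\le Ch^{-\max\{n/2,n-2\}}$ makes (2) feasible for every $f\in\mathcal S_h$, with $\gamma=h$, $\beta=h/2$ and $\mathcal O\supseteq\{U\le1/2\}$.*

*In particular, the least basis size for the margin $h/2$ is $\Theta(h^{-\max\{n/2,n-2\}})$.*

*Proof.* Consider a trajectory from Lemma 1. At its exit, $V(\xi_T)\ge\|\xi_T\|^2>1$. Since
$$V(\xi_{t+1})-1\le(1-\gamma)(V(\xi_t)-1)-\beta,$$
backward induction gives $V(\xi_t)>1$ for all $t\le T$. As $\gamma\ge\beta$, it follows that $V(z^\downarrow)\le(1-\beta)V(z^\uparrow)$. Lemma 2 proves (a).

For (b), use Proposition 1 with $s=\varepsilon=ch\le h$, chosen so that the error is at most $h/8$. If $\|x\|\le2$, then $f(x)\in\mathcal B$, and
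$$V(f(x))\le2(1-h)U(x)^2+h/8\le(1-h)V(x)+h/4. \tag{9}$$
This is (2) with $h/4$ to spare. Also, $U\le1/2$ implies $V\le1/2+h/8\le1$. ∎

Polynomial bases cannot attain this rate. If $\phi$ consists of $g$ and all nonconstant monomials up to some degree, then the products $\phi_i\phi_j$ span at most $CN_\phi$ dimensions. Lemma 2(a) then forces $N_\phi\ge ch^{-n}$.

### 3.4 Data-driven synthesis of PI sets

The tightening in (3) grows with $L_\phi$. A basis that resolves fine features therefore needs denser data. The following theorem quantifies this conflict. Define
$$N^*(h,\delta)=\nu(h,\delta/h)=\max\Big\{h^{-n/2},\ \frac{\delta^2}{h^{n+2}},\ \Big(\frac{\delta^4}{h^{n+4}}\Big)^{n/(n-2)}\Big\}.$$

**Theorem 2.** *Let $n\ge3$ and $\delta>0$.*

*(a) Suppose that, for a pre-selected basis, every $f\in\mathcal S_h$ admits some data set of spacing at least $\delta$ and some $\gamma,\beta,\lambda$ for which (3) is feasible. Then*
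$$\delta\le Ch^{3/2}\qquad\text{and}\qquad N_\phi\ge cN^*(h,\delta).$$

*(b) If $h^2\le\delta\le ch^{3/2}$, some pre-selected basis with $N_\phi\le CN^*(h,\delta)$ makes (3) feasible for every $f\in\mathcal S_h$ and every data set of spacing at most $\delta$.*

*Proof.* We first prove (a). Normalize by setting
$$\bar\phi=\phi/L_\phi,\qquad\bar P=P/\lambda,\qquad v=(\bar\phi^\top\bar P\bar\phi)^{1/2},\qquad R=\|\bar\phi\|,\qquad s=\delta/h.$$
Then $V=\lambda L_\phi^2v^2$. Both $v$ and $R$ are 1-Lipschitz, and $v\le R$.

*Step 1: the tightening forces a decrease.* Let $x=\xi_t$ and $y=\xi_{t+1}$, $t<T$, lie on a trajectory from Lemma 1. We take the spacing to equal $\delta$, since a larger spacing only strengthens (10) below. Choose a sample with $\|x_k-x\|\le\delta$. Then $\|x_k^+-y\|\le(L-1)\delta$, and hence
$$
\begin{aligned}
v(x_k)^2&\le v(x)^2+2\delta R(x_k),\\
v(y)^2+2\delta R(y)+\delta^2&\le v(x_k^+)^2+2L\delta R(x_k^+)+L^2\delta^2.
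\end{aligned}
$$
Substitution in (3) yields
$$V(y)+\lambda L_\phi^2\big(2\delta R(y)+\delta^2\big)\le(1-\gamma)V(x)+\gamma.$$
Backward induction from $\xi_T$ again gives $V(x)>1$. Therefore
$$v(x)^2-v(y)^2\ge2\delta R(y)+\delta^2. \tag{10}$$
By Lemma 2(a), $N_\phi^2\ge K$. Inequality (10) also gives $v(x)\ge v(y)+\delta$, so $R(z^\downarrow)\ge(T-1)\delta\ge cs$. Since $R\le1$ on $\mathcal X$, we have $s\le C$.

*Step 2: average over the plants.* Define
$$\rho_z=\max\{R(z_+),R(z_-)\},\qquad u_z=\frac{\bar\phi(z_+)+\bar\phi(z_-)}{2\rho_z},\qquad d_z=\bar\phi(z_+)-\bar\phi(z_-).$$
These do not depend on $\sigma$. Since $\rho_z\ge cs$, they satisfy
$$\|u_z\|\le1,\qquad\|d_z\|\le8h,\qquad\|u_z-u_{z'}\|\le C\|z-z'\|/s. \tag{11}$$
Let $\bar P_\sigma$ be the normalized solution for $f_\sigma$. By (10),
$$\sigma_zu_z^\top\bar P_\sigma d_z\ge\delta R(z^\downarrow)/\rho_z.$$
For uniform random $\sigma$, the right side equals $\delta$ with probability at least $1/2$. With $Y_\sigma=\sum_z\sigma_zu_zd_z^\top$, we obtain
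$$\delta K/2\le\mathbb E\langle\bar P_\sigma,Y_\sigma\rangle. \tag{12}$$
Let $A$ be the matrix with columns $u_z$. The function $X\mapsto\operatorname{Tr}X^{1/2}$ is concave and monotone on positive semi-definite matrices, so
$$\delta K/2\le\mathbb E\|Y_\sigma\|_*\le\operatorname{Tr}\big(\mathbb E\,Y_\sigma Y_\sigma^\top\big)^{1/2}\le8h\|A\|_*.$$
Thus $sK\le16\|A\|_*$.

*Step 3: bound the nuclear norm.* Let $N=\min\{N_\phi,K\}$. The inequality $\|X\|_*\le\sqrt{\operatorname{rank}X}\,\|X\|_F$ gives $\|A\|_*\le\sqrt{NK}$, and hence $N\ge cs^2K$.

For a second bound, partition $[-1,1]^n$ into $2^{jn}$ equal cubes. Form $A_j$ by replacing all columns indexed in a cube by one of them. By (11),
$$\|A-A_j\|_F\le C\sqrt K\,2^{-j}/s.$$
Also, $\operatorname{rank}(A_j-A_{j-1})\le2^{jn}$ and $\|A_0\|_*\le\sqrt K\le C\sqrt K/s$. Choose $J$ with $2^{Jn}\le N<2^{(J+1)n}$. The matrix $A-A_J$ has rank at most $N$. Since $n\ge3$, telescoping gives
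$$\|A\|_*\le\frac{C\sqrt K}{s}\Big(\sum_{j=0}^J2^{j(n/2-1)}+\sqrt N\,2^{-J}\Big)\le\frac{C\sqrt K}{s}N^{1/2-1/n}.$$
It follows that $N\ge c(s^4K)^{n/(n-2)}$. This is the last of the three bounds in $N^*$. Combining it with $N\le K$ gives $s^2\le CK^{-1/n}\le Ch$, which completes (a).

For (b), use Proposition 1 with $\varepsilon=ch$ as in (9) and $s=C_2\delta/h$, where $C_2\ge1$ is a constant chosen below. With $\lambda=C$, the tightening obeys
$$\lambda\Delta_k\le C(\delta/s+\delta^2/s^2)\le2Ch/C_2.$$
Choose $C_2$ so that this is at most $h/4$. The pair $(\varepsilon,s)$ is admissible when $h^2\le\delta\le ch^{3/2}$ with $c$ small enough. All samples have norm at most two, so (9) implies (3) with $\gamma=h$ and $\beta=h/2$. ∎

With the best pre-selected basis, the worst-case sample count of (3) is thus $\Theta(h^{-3n/2})$. Attaining it requires $\Omega(h^{-n})$ basis functions, so the saving of Theorem 1 is lost at that end of the trade-off.

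### 3.5 Computational tractability

**The linear program.** Restricting $P$ to (4) removes the semi-definite constraint. The following theorem shows what this costs in data.

**Theorem 3.** *Let $n\ge2$ and $\delta>0$, and fix a basis, $\lambda$, and a dictionary as in (4). Suppose that every $f\in\mathcal S_h$ admits some data set of spacing at least $\delta$ and some $\gamma,\beta$ for which (3)–(4) is feasible. Then*
$$N_W\ge ch^{-n}\qquad\text{and}\qquad\delta\le Ch^{1+n/2}.$$
*In particular, the LP needs $\Omega(h^{-n(n+2)/2})$ samples in the worst case.*

*Proof.* Steps 1 and 2 of the preceding proof hold for $n\ge2$. The functions allowed by (4) span at most $N_W+1$ dimensions, so Lemma 2(a) gives $N_W+1\ge K$.

For a fixed matrix $H$ with $\|H\|\le1$, independence of the signs and (11) give $\mathbb E|\langle H,Y_\sigma\rangle|\le8h\sqrt K$. The matrices $H_j=N_WW_j/\lambda$ have norm at most one, and $\lambda\ge1$. By (4),
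$$\langle\bar P_\sigma,Y_\sigma\rangle\le|\langle e_1e_1^\top,Y_\sigma\rangle|+\frac1{N_W}\sum_j|\langle H_j,Y_\sigma\rangle|.$$
Inequality (12) now gives $\delta\le32h/\sqrt K$. ∎

The spacing bound uses the normalization in (4), and we do not claim that it is attained.

**A different tightening.** The data losses in Theorems 2 and 3 can be avoided by bounding the Lipschitz constant of $V$ itself. Tightenings of this kind appear in [11]. The polyhedron of Proposition 1 enforces such a bound without enlarging the basis. Consider the finite SDP
$$
\begin{gathered}
P\in\mathcal P,\qquad P\succeq e_1e_1^\top,\\
V(x_k^+)\le(1-h)V(x_k)+h/2-C_1(1+L)\delta\quad\forall k.
\end{gathered} \tag{13}
$$

**Theorem 4.** *Let $n\ge2$, use the basis of Theorem 1(b), and let the data have spacing $\delta\le1$. For any $L$-Lipschitz $f$ with $f(0)=0$, every solution of (13) satisfies (2) with margin $h/2$. If $f\in\mathcal S_h$ and $\delta\le ch$, then (13) is feasible.*

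*Proof.* For $x\in\mathcal X$, choose a sample within distance $\delta$. The points $x,x_k,f(x),x_k^+$ all lie in $\mathcal B$. By Proposition 1(b),
$$V(f(x))-(1-h)V(x)\le V(x_k^+)-(1-h)V(x_k)+C_1(1+L)\delta\le h/2.$$
Feasibility follows from (9) when $C_1(1+L)\delta\le h/4$. ∎

Program (13) therefore needs only $O(h^{-n})$ samples. Program (3) cannot beat this order even with a basis tailored to the plant, because the bound $s\le C$ in Step 1 uses only one plant.

## 4 Illustrative example

The table evaluates the results in several dimensions. An entry $a$ stands for $h^{-a}$, up to constants depending on $n$ and $L$.

| Quantity | $n=3$ | $n=4$ | $n=6$ | $n=10$ |
|---|---|---|---|---|
| Basis size at margin $h/2$, optimal | 1.5 | 2 | 4 | 8 |
| Polynomial basis size, lower bound | 3 | 4 | 6 | 10 |
| Samples for SDP (3), optimal | 4.5 | 6 | 9 | 15 |
| Samples for LP (3)–(4), lower bound | 7.5 | 12 | 24 | 60 |
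| Samples for SDP (13), upper bound | 3 | 4 | 6 | 10 |

For six states and spacing $\delta=h^q$ with $3/2<q\le2$, Theorem 2 gives the optimal basis exponent $\max\{8-2q,\,15-6q\}$. The two branches meet at $q=7/4$. For $q<3/2$ and small $h$, no pre-selected basis serves all plants. To use a basis of size $O(h^{-4})$, program (3) needs order $h^{-12}$ samples, whereas $O(h^{-6})$ suffice for (13).

## 5 Conclusion

For a ball constraint and the plants of Assumption 1, we determined the optimal order of a pre-selected sum-of-squares basis at margin $h/2$. Its exponent changes form at dimension four, where positivity becomes more restrictive than the parameter count. No pre-selected basis removes the extra data required by the SDP of [1] for $n\ge3$, or by its LP for $n\ge2$. A Lipschitz constraint on the certificate removes both losses.

These are worst-case results in fixed dimension. An explicit optimal basis, the sharp spacing for (3) when $n=2$, and the sharp spacing for the LP remain open.
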